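\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\OO}{\mathcal O}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Convex and Cubic Programming over Linearly Ordered Fields:\\
Reduction to Two-Variable Linear Programs with Algebraic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

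\begin{abstract}
Tarski's transfer principle and decision method require a real closed field.
We prove a substitute that holds over every linearly ordered field for two
classes of problems: semialgebraic programs that are convex over the real
closure, and the minimization of an arbitrary cubic polynomial over a
polyhedron. If feasibility and lower bounds descend to a subfield for linear
programs in \emph{two} variables with algebraic coefficients, then feasibility,
lower bounds and minimizers descend for both classes, in every dimension.
Consequently, one Blum--Shub--Smale algorithm, with an oracle for these
two-variable programs, decides feasibility, boundedness and attainment over all
ordered fields, and returns a minimizer whenever one exists in the field. Its
running time has a computable bound independent of the field; we claim no
efficient bound. No oracle is needed over $\Q(t_1,\dots,t_r)$ with successively
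infinitesimal $t_i$. The transfer principle is sharp in two respects: it fails
with one variable in place of two, and with degree four in place of three.
\end{abstract}

\section{Introduction}

A polynomial optimization problem makes sense over any linearly ordered field
(LOF). If the field is real closed, Tarski's theorem~\cite{Tarski} decides the
problem and shows that the answer is unchanged in larger real closed fields.
Over a general LOF the corresponding facts are classical for linear
programming. Plutenko~\cite{Plutenko} extended them to indefinite quadratic
programming: the attainment theorem of Frank--Wolfe and Eaves~\cite{FW,Eaves}
holds over every LOF, and a minimizer can be found by field operations. He also
noted that guaranteed attainment ends there, since $x^3-6x$ has no minimum on
$[0,3]\cap\Q$. This leaves the question of how far transfer and
\emph{decidability} extend, once non-attainment is accepted as a possible answer.

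The closest earlier results concern $\Z$ and $\Q$. Khachiyan and
Porkolab~\cite{KP} optimize over the integer points of a convex semialgebraic
set, and Safey El Din and Zhi~\cite{SZ} find its rational points. For cubics,
Ahmadi and Zhang~\cite{AZ} describe the real local minima, and Bienstock, Del Pia
and Hildebrand~\cite{BDH} show that the existence of a rational solution of one
cubic and several linear inequalities is NP-hard to decide.

The method of~\cite{SZ} uses the fact that a set with interior contains a
rational point. For a general LOF this is false. If $t$ is a positive
infinitesimal, the interval $(\sqrt t,2\sqrt t)$ contains no element of $\Q(t)$.
Dubois~\cite{Dubois} used such gaps to show that non-negativity of a polynomial
need not pass to the real closure. Principles of Ax--Kochen type~\cite{AK}
control the gaps of henselian fields, in terms of the residue field and the
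value group, but a general LOF is not henselian.

\medskip\noindent\textbf{Our Contribution.}
We show that for convex and for cubic programs, all the arithmetic of the field
that matters is visible in linear programs with two variables and coefficients
in the real closure. Convexity is always understood over the real closure.

First, we prove a transfer principle (Theorem~\ref{thm:transfer}). If an
extension $\F\subseteq\E$ of LOFs creates no new feasible two-variable systems,
then it creates no new feasible convex semialgebraic sets, and no new feasible
systems of linear inequalities with one cubic inequality. There are companion
statements for minimizers and lower bounds. Nothing is assumed about density,
henselianity or the value group.

Second, we derive one algorithm, relative to an oracle for two-variable linear
programs, that solves both classes over all LOFs (Theorem~\ref{thm:alg}). Thus
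convex semialgebraic programming, which includes semidefinite programming, is
decidable over a computable LOF exactly when these two-variable programs are.
Over $\Q(t_1,\dots,t_r)$ with successive infinitesimals the oracle is computable
(Corollary~\ref{cor:fields}). For $r\ge1$, linearly constrained polynomial
optimization over these fields is therefore decidable up to degree three, and by
a theorem of Denef~\cite{Denef} it is undecidable from degree four on.

The proof has three steps. Derivations move a feasible point without leaving the
field, which produces a box inside the feasible set. Galois theory determines
the side lengths for which such a box is well supplied with points of the field.
Finally, the side lengths are moved into the subfield, and only this step needs
two variables. We borrow monotone derivations from valued differential
algebra~\cite{Scanlon,ADH}, a classical factorization of differential
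operators~\cite{Polya}, and the induction on hyperplane sections
from~\cite{KP,SZ}.

\section{Preliminaries}

\subsection{Linearly Ordered Fields and Orders of Magnitude}

Throughout, $\F\subseteq\E$ are LOFs with real closures $R\subseteq R'$. For
elements of a real closed field or of its algebraic closure, write $a\preceq b$
if $|a|\le N|b|$ for some $N\in\N$. Write $a\asymp b$ if
$a\preceq b\preceq a$, and $a\prec b$ if $N|a|<|b|$ for all $N\in\N$. An element
$a\preceq1$ is \emph{bounded} and has a standard part in $\mathbb C$. A square
matrix is \emph{balanced} if it and its inverse have bounded entries.

We use the following standard facts; see~\cite{EP} for valuation theory.
\begin{itemize}
\item[(F1)] If $a\ne0$ is algebraic over a subfield $B$, then $a^e\asymp b$ for
some $e\ge1$ and $b\in B$. Every LOF is cofinal in its real closure.
\item[(F2)] If $\F$ is algebraically closed in $\E$, then $\E$ and $R(i)$ are
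linearly disjoint over $\F$. Hence a point of $\E^n$ on a hyperplane defined over
$R$ lies on one defined over $\F$. Also,
$\operatorname{Gal}(\E K/\E)=\operatorname{Gal}(K/\F)$ for finite Galois $K/\F$.
\item[(F3)] By Tarski's theorem, a semialgebraic set $X\subseteq R^n$ has a
quantifier-free definition over $\F$. It has a well-defined set of points $X(B)$
in each ordered extension $B$ of $\F$, and its first-order properties persist in
real closed extensions.
\end{itemize}

\subsection{Admissible Sets}

\begin{definition}[Admissible Set]
A semialgebraic set $X\subseteq R^n$ is \emph{admissible} if it is convex, or if
it is defined by finitely many affine inequalities $s(x)\ge0$ or $s(x)>0$ and one
inequality $f(x)\le0$ or $f(x)<0$ with $\deg f\le3$. In the second case the
functions $s$ are the \emph{slacks} of $X$. In the first case there are no
slacks. A \emph{polygon} is a subset of $R^2$ defined by finitely many weak or
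strict affine inequalities. It may be unbounded or degenerate.
\end{definition}

Admissibility is preserved by affine preimages and by intersection with
half-spaces. Passing to the epigraph turns both classes of programs into the
minimization of $x_1$ over an admissible set. Apart from these closure
properties, we use admissibility only through the next lemma. Its double-root
argument is related to the convexity of the set of local minima of a
cubic~\cite{AZ}. A \emph{rational box} is a product of intervals $[a_i,b_i]$ with
rational $a_i<b_i$.

\begin{lemma}[Thickening]\label{lem:thick}
Let $X$ be admissible, $\Lambda\supseteq R$ real closed, and
$A:\Lambda^m\to\Lambda^n$ affine. Let $w^0,\dots,w^m$ be bounded points whose
standard parts are affinely independent and lie in an open convex set
$V\subseteq\mathbb R^m$. Suppose that $Aw^j\in X(\Lambda)$ and
$s(Aw^j)\asymp s(Aw^0)$ for all $j$ and all slacks $s$. Then $V$ contains a
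rational box $W$ with $A(W(\Lambda))\subseteq X(\Lambda)$.
\end{lemma}

\begin{proof}
If $X$ is convex, take $W$ in the interior of the simplex spanned by the standard
parts.

In the cubic case, consider a slack $s$. Either $s\circ A=0$, or
$(s\circ A)/s(Aw^0)$ has bounded coefficients and its standard part is positive
on that simplex. Shrink $V$, keeping it convex, so that these standard parts are
positive on $V$. If $f\circ A=0$, any rational box in $V$ will do.

Otherwise divide $f\circ A$ by the largest absolute value of a coefficient, and
let $g\ne0$ be the standard part. It suffices to find a point of $V$ where
$g<0$. If there is none, the standard parts of the $w^j$ are zeros of $g$. On a
line through two zeros in $V$, the cubic $g$ has two double roots and so vanishes
identically. Thus the zeros in $V$ form a convex set containing a
full-dimensional simplex. This contradicts $g\neq0$.
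\end{proof}

\section{Moving Points Along Derivations}

Fix an $|\E|^+$-saturated elementary extension $(R'_*,\E_*,R_*,\Q_*)$ of the
ordered field $R'$ with predicates for $\E$, $R$ and $\Q$. Put $\Omega=R'_*(i)$.
Write $a\preceq_*b$ if $|a|\le N|b|$ for some $N\in\Q_*$. This relation is
first-order definable, and it is the extension of $\preceq$. The valuation ring
$\OO_*=\{a\in\Omega:a\preceq_*1\}$ has residue characteristic zero.

In this section, fields denoted by $B$ contain $\F$ and have cardinality at most
$|\E|$. An $\F$-linear derivation $D:B\to\Omega$ is \emph{monotone} if
$Da\preceq_*a$ for all $a\in B$.

\begin{lemma}[Extension]\label{lem:ext}
A monotone derivation on $B$ extends to a monotone derivation on any $B'$ with
$B\subseteq B'\subseteq\Omega$.
\end{lemma}

\begin{proof}
By Zorn's lemma it suffices to treat two steps.

\emph{Algebraic step} (compare~\cite[Ch.~6]{ADH}). The extension to the algebraic
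closure is unique. The strict henselization of $B\cap\OO_*$ is a union of
localizations of rings $(B\cap\OO_*)[a]$. Here $a$ is a root of a monic
polynomial $P$ over $B\cap\OO_*$, and $P'(a)$ is a unit. Since
$Da=-P^D(a)/P'(a)$, where $P^D$ is obtained by differentiating the coefficients,
$D$ maps the strict henselization into $\OO_*$. Its fraction field $B^{sh}$ has
the same value group as $B$, so $D$ is monotone on $B^{sh}$. In residue
characteristic zero, every finite extension of $B^{sh}$ has a basis of radicals
$b_j$ whose values are distinct modulo that group~\cite[Ch.~5]{EP}. For
$c_j\in B^{sh}$ we get $D(c_jb_j)\preceq_*c_jb_j\preceq_*\sum_lc_lb_l$.

\emph{Transcendental step.} Let $B$ be algebraically closed and $y\notin B$. As
polynomials split into linear factors, we only need a value $Dy$ with
$Dy-Dz\preceq_*y-z$ for all $z\in B$. For finitely many $z$, take $Dy=Dz_0$, where
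$z_0$ is the one nearest to $y$. Indeed, $Dz_0-Dz\preceq_*z_0-z\preceq_*y-z$.
Saturation gives a value that works for all $z$.
\end{proof}

\begin{lemma}[Derivations Within the Field]\label{lem:der}
Let $B_0\subseteq\E$ be finitely generated over $\F$, and let $u\in R'$ be
algebraic over $B_0$. Let $\rho\in R'_*$ satisfy $0<\rho\le|u-z|$ for all
$z\in R$. Then there are a field $B$ with $B_0\subseteq B\subseteq\E_*$ and a
monotone derivation $D:B\to B$ whose algebraic extension satisfies
$\rho\preceq_*Du$.
\end{lemma}

\begin{proof}
The derivation $\rho\,d/du$ on $R(i)(u)$ is monotone, because
$|u-z|\ge|u-\operatorname{Re}z|\ge\rho$. Extend it to a monotone derivation $D_0$
on the algebraic closure of $B_0$.

A derivation $D$ on $B_0$ is determined by the vector $\xi$ of its $d$ values on
a transcendence basis. For $a\ne0$, $Da/a=\lambda_a(\xi)$ is a linear form over
$B_0$. Take finitely many $\lambda_a$ of total rank $d$, and select $d$ of them
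with maximal absolute determinant. By Cramer's rule, the dual basis
$\xi^1,\dots,\xi^d\in B_0^d$ satisfies $|\lambda_a(\xi^l)|\le1$ for all the forms
taken. The vector of $D_0$ is an $\OO_*$-combination of the $\xi^l$, so one of
them gives $\rho\preceq_*Du$. By saturation there is a monotone $D:B_0\to\E_*$
with $\rho\preceq_*Du$.

Suppose that $D:B_j\to\E_*$ is monotone, and put $B_{j+1}=B_j(DB_j)$. This field
is again finitely generated. Its derivations extending $D$ are parametrized by a
vector $\xi$. Monotonicity reads $\lambda_a(\xi)\preceq_*1$, where the $\lambda_a$
are now affine over $\E_*$. Lemma~\ref{lem:ext} gives a solution over $\Omega$.
For finitely many $a$, minimizing $\sum_a|\lambda_a(\xi)|^2$ by the normal
equations gives a solution over $\E_*$. By saturation, $D$ extends to a monotone
map $B_{j+1}\to\E_*$. Take $B=\bigcup_jB_j$.
\end{proof}

The Taylor series of $D$ moves a point through $X$, but it leaves the field. For
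admissible sets, a suitably weighted truncation also stays in $X$.

\begin{lemma}[Moving a Point]\label{lem:move}
Let $B\subseteq\E_*$, let $D:B\to B$ be monotone, let $X$ be admissible, and let
$y\in X(B)$ with $Dy\ne0$. Let $\mathcal S$ be a finite set of affine functions
over $R$, and $\varphi$ a linear form over $R'_*$. Then some $y'\in X(\E_*)$
satisfies:
\begin{enumerate}
\item $|s(y')-s(y)|\le|s(y)|/2$ for all $s\in\mathcal S$;
\item $\varphi(Dy)\preceq_*\varphi(y'-y)$;
\item $y'_1<y_1$ if $Dy_1<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $D$ to the real closure $\tilde B\subseteq R'_*$ of $B$. It remains
monotone and vanishes on $R$. Put $\OO=\OO_*\cap\tilde B$, so that
$D\OO\subseteq\OO$.

\textbf{Step 1: Differential equations.} Any finitely many $a_j\in\tilde B$ are
annihilated by a monic operator in $D$ with coefficients in $\OO$. To construct
it, start with $L=1$. While some $La_j\ne0$, replace $L$ by $(D-c)L$, where
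$c=D(La_j)/La_j\in\OO$.

Apply this to the coordinates of $Dy$, and let $m\geq1$ be the final order. The
successive non-zero vectors $LDy$ are in echelon form. Hence $Dy,\dots,D^my$ are
linearly independent. Their $\OO$-span contains $D^{m+1}y$, and therefore all
higher derivatives.

\textbf{Step 2: Ordering the Taylor series.} The map
$\tau(a)=\sum_kD^ka\,h^k/k!$ is a ring homomorphism $\tilde B\to\tilde B[[h]]$
that fixes $R$. Let $\mathcal R$ be the $\tilde B$-linear span of its image; this
is a ring. By Step~1, each $g\in\mathcal R$ satisfies a monic linear differential
equation in $d/dh$ with coefficients in $\OO[[h]]$. All coefficients of $g$ are
thus $\OO$-combinations of the first few. If $g\ne0$, it therefore has a first
coefficient of maximal $\preceq_*$-size. Give $g$ the sign of this coefficient.

Equivalently, divide $g$ by the absolute value of that coefficient, reduce modulo
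the maximal ideal of $\OO$, and take the sign of the lowest term. This
description shows that sums and products of positive elements are positive. So we
obtain an ordering of $\mathcal R$ extending that of $\tilde B$. Let $\Lambda$ be
the real closure of its fraction field. Since $\tau(a)\in a(1+h\OO[[h]])$, the map
$\tau$ preserves signs. Hence $\tau(y)\in X(\Lambda)$.

\textbf{Step 3: Specializing $h$.} By Step~1,
\[
\tau(y)=y+\sum_{k=1}^mg_kD^ky,\qquad g_k\in h^k/k!+h^{m+1}\OO[[h]],
\]
and $g_k\in\mathcal R$ by linear independence. Put
$A_\eta(w)=y+\sum_{k=1}^mw_k\eta^kD^ky/k!$ and fix a small rational
$\varepsilon>0$. The condition
\[
\text{there is $w$ with $\max_k|w_k-1|\le\varepsilon$ and $A_\eta(w)\in X$}
\]
is semialgebraic in $\eta$ over $\tilde B$. It holds for $\eta=g_1$, with
$w_k=k!\,g_k/g_1^k$. The element $g_1$ lies above the maximal ideal of $\OO$ and
below its positive units. The condition holds on an interval around $g_1$ with
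endpoints in $\tilde B$. It therefore holds in $R'_*$ for all sufficiently small
positive $\eta\in\Q_*$.

\textbf{Step 4: Thickening.} Add the slacks of $X$ to $\mathcal S$. Choose a
positive $\eta\in\Q_*$ so small that Step~3 applies to $\eta,2\eta,\dots,(m+1)\eta$.
By monotonicity we may also require, for bounded $w$ and $s\in\mathcal S$,
\[
s(A_\eta w)=s(y)(1+o(1)),\qquad (A_\eta w)_1-y_1=\eta\,Dy_1\,(w_1+o(1)),
\]
where $o(1)\prec1$. We obtain points $w^j$, $1\le j\le m+1$, with
$|w^j_k-j^k|\le\varepsilon j^k$ and $A_\eta w^j\in X$. For small $\varepsilon$
their standard parts are affinely independent, by the Vandermonde determinant.
Lemma~\ref{lem:thick} gives a rational box $W\subseteq\{w_1>0\}$ that $A_\eta$ maps
into $X$.

For rational $w\in W$, the point $y'=A_\eta w$ lies in $X(\E_*)$ and satisfies (1)
and (3). If $w$ avoids one real hyperplane, then
$\varphi(y'-y)\asymp\max_k|\eta^k\varphi(D^ky)|$. This gives (2), because $\eta$ is
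a unit of $\OO_*$.
\end{proof}

\section{Diagonal Boxes in Admissible Sets}

In this section $\F$ is algebraically closed in $\E$. A \emph{triangular frame}
consists of affine functions $\ell_0=1,\ell_1,\dots,\ell_n$ over $R$ such that
$\ell_k-x_k$ depends only on $x_1,\dots,x_{k-1}$. For a rational box
$W=\prod_k[a_k,b_k]$ and positive $\mu_1,\dots,\mu_n$, put $\mu_0=1$ and
\[
\Pi_W(\mu)=\{x:\ a_k\mu_k\le\ell_k(x)\le b_k\mu_k\ \text{ for }1\le k\le n\}.
\]
A \emph{monomial} is a function $c\mu^\alpha$, where $\alpha\in\Q^n$ and $c$ is a
positive root of an element of $\F_{>0}$.

\subsection{Existence of a Box}

\begin{lemma}[Diagonal Simplex]\label{lem:simplex}
Let $X$ be admissible, and let $y^0\in X(\E)$ lie on no hyperplane defined over
$\F$. Then there are a triangular frame, a vector $\mu\in\E_{>0}^n$ and points
$y^1,\dots,y^n\in X(\E)$ such that the matrix $(\ell_i(y^j)/\mu_i)_{i,j=0}^n$ is
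balanced. Moreover, $s(y^j)\asymp s(y^0)$ for every slack $s$.
\end{lemma}

\begin{proof}
Suppose that the data with indices $0,\dots,k$ have been constructed, with a
balanced matrix of order $k+1$. For $k=0$ this is trivial. There are unique
$u_0,\dots,u_k\in R'$ such that
\[
L=x_{k+1}-\sum_{l\le k}u_l\ell_l
\]
vanishes at $y^0,\dots,y^k$. They are algebraic over $B_0=\F(y^0,\dots,y^k)$. As a
function of $x$, $L$ has coefficients in $\E$, because they are the unique
solution of a linear system over $\E$. By (F2), not all $u_l$ lie in $R$.

Let $\mathcal S$ consist of $\ell_0,\dots,\ell_k$ and the slacks. We claim that
there are $r_l\in R$, an index $j\le k$ and $y'\in X(\E)$ with
\begin{equation}\label{eq:claim}
\max_l|u_l-r_l|\mu_l\preceq L(y'),\qquad
|s(y')-s(y^j)|\le|s(y^j)|/2\quad(s\in\mathcal S).
\end{equation}
The claim is first-order, so we may prove it in the saturated extension.

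Choose $r_l\in R_*$ with $|u_l-r_l|\le|u_l-z|$ for all $z\in R$. Let $i$ maximize
$|u_i-r_i|\mu_i$, and put $\rho=|u_i-r_i|$. Then $\rho>0$, since $R_*\cap R'=R$.
Lemma~\ref{lem:der} gives $D$ with $\rho\preceq_*Du_i$. If $\varphi$ is the linear
part of $L$, differentiating $L(y^j)=0$ yields
\[
\varphi(Dy^j)=\sum_l(\mu_l\,Du_l)\,\frac{\ell_l(y^j)}{\mu_l}.
\]
The matrix is balanced, so $\rho\mu_i\preceq_*\varphi(Dy^j)$ for some $j$. Apply
Lemma~\ref{lem:move} to $y^j$. As $L(y')=\varphi(y'-y^j)$, the claim follows.

With \eqref{eq:claim} in the original fields, put $y^{k+1}=y'$,
$\mu_{k+1}=|L(y')|>0$ and $\ell_{k+1}=x_{k+1}-\sum_lr_l\ell_l$. With $L$ in place of
$\ell_{k+1}$, the enlarged matrix is bounded and block triangular, with last row
$(0,\dots,0,\pm1)$. It is therefore balanced. Replacing $L$ by $\ell_{k+1}$ adds
bounded multiples of the other rows to the last one.
\end{proof}

\begin{lemma}[Monomial Conditions]\label{lem:mono}
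For the data of Lemma~\ref{lem:simplex}, there are a rational box $W$ with
$a_1\ne0$ and a finite set $\mathcal M$ of monomials with the following
properties. We have $m(\mu)>1$ for all $m\in\mathcal M$. In any real closed
extension of $R$, if $\mu'$ is positive and $m(\mu')>1$ for all $m\in\mathcal M$,
then $\Pi_W(\mu')\subseteq X$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:thick}, in the coordinates $w_k=\ell_k(x)/\mu_k$, gives $W$ with
$\Pi_W(\mu)\subseteq X(R')$. Shrink $W$ so that $a_1\ne0$ and so that, for some
rational $0<\varepsilon<1$, the inclusion survives multiplying the $\mu_k$ by
factors in $[1-\varepsilon,1+\varepsilon]$. By compactness, it suffices to treat a
vector $\mu'$ that satisfies \emph{all} inequalities $m>1$ satisfied by $\mu$.

Choose a maximal subfamily $\mu_J$ in which no monomial with non-zero exponent is
$\asymp1$. By (F1), distinct terms of a polynomial over $R$ have different orders
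of magnitude at $\mu_J$, and the same term dominates at $\mu'_J$. Hence $\mu_J$ and
$\mu'_J$ satisfy the same formulas over $R$.

For $k\notin J$, maximality gives a monomial $m_k$ with
$|\mu_k/m_k(\mu_J)-1|<\varepsilon/3$. The same inequality holds for $\mu'$. Consider
the following statement about $\nu_J$: ``$\Pi_W(\nu)\subseteq X$ whenever
$|\nu_k/m_k(\nu_J)-1|<\varepsilon/3$ for all $k\notin J$''. It is true of $\mu_J$,
and hence of $\mu'_J$.
\end{proof}

\subsection{Points of the Field in a Box}

Fix a triangular frame, and write $(\ell_0,\dots,\ell_n)^T=U(1,x)^T$ with $U$
lower unitriangular. Let $K\subseteq R(i)$ be a finite Galois extension of $\F$
containing the entries of $U$. Its group $G$ acts on $\E K$ by (F2). For
$\sigma\in G$, define
\[
\OO_\sigma=\OO_\sigma(\E)=\{a\in R'(i):\ a\preceq\sigma\nu/\nu
\text{ for some }\nu\in(\E K)^\times\}.
\]
These sets are rings, they contain all bounded elements, and they are totally
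ordered by inclusion. Call $\mu\in\E^n_{>0}$ \emph{compatible} if, with
$M=\operatorname{diag}(\mu_0,\dots,\mu_n)$, the matrix $M^{-1}\sigma(U)U^{-1}M$ has
entries in $\OO_\sigma$ for every $\sigma$. By (F1), compatibility is a finite
list of conditions $m(\mu)\in\OO_\sigma$, where the monomials $m$ depend only on
$U$ and $\sigma$.

\begin{lemma}[Partition of Unity]\label{lem:unity}
Given $a_\sigma\in\OO_\sigma$ for each $\sigma\in G$, there is $\theta\in\E K$ with
$\Tr\theta=1$ and $a_\sigma\cdot\sigma\theta\preceq1$ for all $\sigma$.
\end{lemma}

\begin{proof}
Fix $\sigma$, and choose $\nu$ with $a_\sigma\preceq\sigma\nu/\nu$ and
$|\sigma\nu/\nu|\ge1$. Replacing $\nu$ by $\nu^e/b$ with $b\in\E$, we may assume
$\nu\asymp1$. Choose $N\in\N$ with $N+\tau\nu\asymp\max(1,|\tau\nu|)$ for all
$\tau\in G$, and put $\theta_\sigma=1/(N+\nu)$.

The product $\theta_0=\prod_\sigma\theta_\sigma$ has bounded conjugates. It satisfies
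$\theta_0\asymp1$ and $a_\sigma\cdot\sigma\theta_0\preceq1$ for all $\sigma$. Newton's
identities, applied to the standard parts of the conjugates, give $k\geq1$ with
$\Tr\theta_0^k\asymp1$. Take $\theta=\theta_0^k/\Tr\theta_0^k$.
\end{proof}

\begin{lemma}[Compatible Side Lengths]\label{lem:compat}
The vector $\mu$ of Lemma~\ref{lem:simplex} is compatible. Conversely, if $\mu$ is
compatible, then every $\Pi_W(\mu)$ contains a point of $\E^n$. Its first
coordinate can be prescribed to be any $e\in\E$ with
$a_1\mu_1\le\ell_1(e)\le b_1\mu_1$.
\end{lemma}

\begin{proof}
The balanced matrix of Lemma~\ref{lem:simplex} is $C=M^{-1}UY$, with $Y$ over $\E$.
Thus $M^{-1}\sigma(U)U^{-1}M=\sigma(C)C^{-1}$. If $\nu\in\E K$ is bounded, then
$\sigma\nu\in\OO_\sigma$. This proves the first assertion.

For the converse, apply Lemma~\ref{lem:unity} to the largest entry of each
$M^{-1}\sigma(U)U^{-1}M$. Then $T=\sum_\sigma\sigma(\theta U)$ is lower unitriangular
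over $\E$, and $M^{-1}TU^{-1}M$ is bounded and lower unitriangular. So is its
inverse $Z$. For $q\in\E^n$, define $x\in\E^n$ by $(1,x)^T=T^{-1}M(1,q)^T$. Then
\[
(\ell_k(x)/\mu_k)_{k=0}^n=Z(1,q)^T.
\]
If $q_1,\dots,q_{k-1}$ are bounded, a suitable rational $q_k$ puts coordinate $k$
into $[a_k,b_k]$. Prescribing $x_1=e$ amounts to prescribing a bounded $q_1\in\E$.
\end{proof}

The next lemma describes $\OO_\sigma$ through the approximation of a single
algebraic element. This is the reason why two variables suffice.

\begin{lemma}[Approximation]\label{lem:approx}
Let $a\in R'$ and $a\succ1$. Then $a\in\OO_\sigma$ if and only if there are
$z\in K\cap R$ and $y\in\E$ with $\sigma z\ne z$ and $a(y-z)\preceq z-\sigma z$.
\end{lemma}

\begin{proof}
\textbf{Sufficiency.} For $\nu=y-z$ we have $\sigma\nu\asymp z-\sigma z$, so
$a\preceq\sigma\nu/\nu$.

\textbf{Necessity.} Write $\|c\|=\max_{\tau\in G}|\tau c|$. We first show that each
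$\pi\in G\setminus\{1\}$ admits $c_\pi\in K^\times$ with
$\pi c_\pi-c_\pi\asymp\|c_\pi\|$. If not, $\pi c/c-1\prec1$ whenever $c\asymp\|c\|$.
Every $c\in K^\times$ is a quotient of two elements of this kind. Indeed, choose
$\nu=c^e/b\asymp1$ with $b\in\F$, put $\theta=1/(N+\nu)$ as in
Lemma~\ref{lem:unity}, and write $c=(\theta c)/\theta$. So $\pi c/c-1\prec1$ for all
$c\ne0$, and no non-zero element has trace zero under $\langle\pi\rangle$. This is
false for a non-zero element of the form $\pi c-c$.

Next, $\OO_{\tau\tau'}\subseteq\OO_\tau\cup\OO_{\tau'}$. Hence
$H=\{\tau:a\notin\OO_\tau\}$ is a subgroup. It contains complex conjugation and does
not contain $\sigma$. Consider the polynomials
\[
P_\gamma=\prod_{\tau\in H}\Bigl(1+\sum_{\pi\ne1}
\frac{\gamma\tau(c_\pi)}{\|c_\pi\|}\,X_\pi\Bigr),\qquad\gamma\in G,
\]
which have bounded coefficients. Suppose that $P_1$ and $P_\sigma$ had the same
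standard part. Unique factorization would give $\tau\in H$ with
$\sigma\tau(c_\pi)-c_\pi\prec\|c_\pi\|$ for all $\pi$, which fails for
$\pi=\sigma\tau$. So they differ in some coefficient. Clearing the factors
$\|c_\pi\|$ from this coefficient gives $z\in K^H\subseteq R$ with
$\|z\|\preceq z-\sigma z\ne0$.

By Lemma~\ref{lem:unity}, there is $\theta$ of trace one with
$a\cdot\tau\theta\preceq1$ for $\tau\notin H$. Then $y=\Tr(\theta z)\in\E$ satisfies
\[
y-z=\sum_{\tau\notin H}\tau\theta\cdot(\tau z-z)\preceq\|z\|/a.\qedhere
\]
\end{proof}

\section{Transfer of Feasibility, Boundedness and Attainment}

For $X\subseteq R^n$, consider the following properties.
\begin{itemize}
\item[(T1)] If $X(\E)\ne\emptyset$, then $X(\F)\ne\emptyset$.
\item[(T2)] If $x_1$ has a lower bound in $\E$ on $X(\E)$, then it has one in $\F$.
\item[(T3)] If $x_1$ attains its minimum on $X(\E)$, then it does so at a point of
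$\F^n$.
\end{itemize}

\begin{theorem}[Transfer Principle]\label{thm:transfer}
Let $\F\subseteq\E$ be linearly ordered fields, and let $R$ be the real closure of
$\F$. Suppose that all polygons over $R$ satisfy \textup{(T1)}. Then all admissible
sets over $R$, in every dimension, satisfy \textup{(T1)} and \textup{(T3)}. If all
polygons also satisfy \textup{(T2)}, then so do all admissible sets.
\end{theorem}

\subsection{A Supporting Lemma on Ordered Groups}

We need to move the side lengths of a box into $\F$. This is a question about
ordered abelian groups; see~\cite{Weispfenning} for their existential theory. We
use additive notation and write $\Q\Gamma$ for the divisible hull of $\Gamma$. In
this subsection, $\preceq$, $\asymp$ and $\prec$ compare group elements up to integer
multiples. Intervals may be unbounded or reduce to a point.

\begin{lemma}[Monomial Systems]\label{lem:group}
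Let $\Gamma\subseteq\Gamma'$ be ordered abelian groups. Let $\mathcal D$ be a family
of convex subgroups of $\Q\Gamma'$ that contains $\Q\Gamma'$. Assume:
\begin{itemize}
\item[\textup{(H)}] If $I$ is an interval with endpoints in
$\Q\Gamma\cup\{\pm\infty\}$, $g\in\Q\Gamma$, $\Delta\in\mathcal D$, and
$I\cap(g+\Delta)$ meets $\Gamma'$, then it meets $\Gamma$.
\end{itemize}
Then every finite system $0<a_j\cdot h+d_j\in\Delta_j$, with $a_j\in\Q^k$,
$d_j\in\Q\Gamma$ and $\Delta_j\in\mathcal D$, that is solvable in $\Gamma'^k$ is
solvable in $\Gamma^k$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. It suffices to find, after
a change of variables in $GL_k(\Z)$, a solution with one coordinate in $\Gamma$.
Let $h$ be a solution. By (H), $\Gamma'\cap\Q\Gamma=\Gamma$, so we may assume that no
coordinate of $h$ lies in $\Q\Gamma$ after any such change. Adding constraints
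$\pm h_i>0$, we may also assume that the $a_j$ span $\Q^k$.

Put $s_j=a_j\cdot h+d_j$. Let $s$ be the least of these values for which
$\{a_j:s_j\preceq s\}$ spans. Call $j$ \emph{small}, \emph{critical} or \emph{large}
according as $s_j\prec s$, $s_j\asymp s$ or $s_j\succ s$. The small $a_j$ do not
span. Choose coordinates $h=(h',h'')$ in which they span exactly the linear forms
in $h''$; the block $h'$ contains $h_1$. Extend a basis of the small $a_j$ by
critical ones, and let $g\in(\Q\Gamma)^k$ be the common zero of these $k$
constraints. Then $h-g\preceq s$ and $h''-g''\prec s$ coordinatewise.

\textbf{Case 1: $s$ has the magnitude of an element of $\Gamma$.} Choose a positive
$\delta\in\Q\Gamma$ with $\delta\asymp s$ and $|a_{j1}|\delta<s_j/2$ for all $j$.
Changing $h_1$ by at most $\delta$ preserves the system. Since $h_1-g_1\preceq\delta$,
the element $h_1$ lies in an interval of length $\delta$ with endpoints in
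$\Q\Gamma$. By (H) we can replace it by an element of $\Gamma$.

\textbf{Case 2: otherwise.} Put $c_j=a_j\cdot g+d_j\in\Q\Gamma$, so that
$s_j-c_j\preceq s$. For critical $j$ this forces $c_j\prec s$, and hence
$a'_j\cdot(h'-g')>0$. By linear programming duality, there is an integer vector
$\alpha$ with $a_j'\cdot\alpha\ge1$ for all critical $j$. For large $j$ we have
$0<c_j\asymp s_j$. Let $\rho$ be the least large $c_j$, or $\infty$ if there is none.
Let $\Delta$ be the smallest critical $\Delta_j$. Then $s\prec\rho$ and $s\in\Delta$.

For each $N\geq1$ there is $\tilde h\in\Gamma^k$ that satisfies the small
constraints and
\[
\tilde h_i-g_i\in\Delta,\qquad|\tilde h_i-g_i|<\rho/N\qquad(1\le i\le k).
\]
Indeed, $h$ satisfies these conditions. Use (H) for each coordinate of $h'$. For
$h''$, use the induction hypothesis, keeping the signs of the $h_i-g_i$. Applying
(H) to a multiple of $s$ also gives $\delta_0\in\Gamma\cap\Delta$ with
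$0<\delta_0<\rho/N$.

Let $\delta$ be the maximum of $\delta_0$, the $|\tilde h_i-g_i|$ and the critical
$|c_j|$. Then $\delta\in\Delta$ and $0<\delta<\rho/N$. Fix, independently of $N$, an
integer $C>1+\max_j\|a_j\|_1$ that clears the denominators of $g$ and of the $c_j$.
Then $\tilde h+C\delta(\alpha,0)\in\Gamma^k$. At this point the small constraints
still hold. The critical values are positive and lie in $\Delta$. For large $N$,
the large values lie in $(0,2c_j)\subseteq\Delta_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
The hypothesis includes (T1) for intervals and points. In particular, $\F$ is
algebraically closed in $\E$.

\textbf{Verification of (H).} Let $\Gamma=\F_{>0}$ and $\Gamma'=\E_{>0}$, written
multiplicatively. For a finite Galois extension $K$, let $\mathcal D$ consist of
$\Q\Gamma'$ and the groups $\Delta_\sigma=\Q\Gamma'\cap\OO_\sigma^\times$. For
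$\Q\Gamma'$, (H) is (T1) for intervals. Now let $h\in\E\cap I$ with
$g/h\in\Delta_\sigma$. If $h\asymp g$, apply (T1) to $I\cap[g/N,Ng]$ for a suitable
$N$. Otherwise, inverting $h$, $g$ and $I$ if necessary, assume $g/h\succ1$. By
Lemma~\ref{lem:approx} there are $z$ and $N$, with $\sigma z\neq z$, such that the
polygon
\[
\{(h,y):\ h\in I,\quad 0<h<g,\quad |y-z|\le N|z-\sigma z|\,h/g\}
\]
has a point in $\E^2$. So it has a point $(h',y')\in\F^2$. The same lemma gives
$g/h'\in\Delta_\sigma$.

\textbf{Proof of (T1).} We use induction on $n$; the case $n=0$ is trivial. It
suffices to find a point of $X(\E)$ on a hyperplane defined over $\F$. If a given
point $y^0$ lies on none, apply Lemmas~\ref{lem:simplex} and~\ref{lem:mono}.

The vector $\mu$ is compatible. Strengthen each compatibility condition
$m(\mu)\in\OO_\sigma$ to $m(\mu)<2$ or to $1<m(\mu)\in\Delta_\sigma$, whichever is true.
Add the inequalities from $\mathcal M$. Lemma~\ref{lem:group} then gives a
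compatible $\mu'\in\F^n_{>0}$ with $\Pi_W(\mu')\subseteq X$.

The interval $a_1\mu_1'\le\ell_1(x_1)\le b_1\mu_1'$ has endpoints in $R$, and it meets
$\E$ by Lemma~\ref{lem:compat}. It therefore contains some $e\in\F$. By the same
lemma, $X(\E)$ meets the hyperplane $x_1=e$.

\textbf{Proof of (T3).} Let $y$ be a minimizer, and suppose that $y_1\notin\F$. Then
$y_1\notin R$. Apply Lemma~\ref{lem:der} with $B_0=\F(y)$, $u=y_1$ and a sufficiently
small $\rho$, which exists by saturation. After a change of sign we have $Dy_1<0$.
Lemma~\ref{lem:move} gives a better point in $X(\E_*)$, and hence one in $X(\E)$.
This is a contradiction. So $y_1\in\F$, and (T1) applies to $X\cap\{x_1=y_1\}$.

\textbf{Proof of (T2).} Call $z\in R$ a \emph{limit} of a field $B\supseteq\F$ if for
every $\delta\in B_{>0}$ some $y\in B$ has $|y-z|\le\delta$. Equivalently, $x_1$ has
no lower bound in $B$ on the $B$-points of the polygon $|x_2-zx_1|\le1$. So (T2) for
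polygons implies:
\begin{itemize}
\item[(L)] Every $z\in R$ that is a limit of $\F$ is a limit of $\E$.
\end{itemize}
By (T1), a bound in $\F$ that is valid on $X(\F)$ is valid on $X(\E)$. Changing the
sign of $x_1$, it therefore suffices to prove the following: if $x_1$ has no upper
bound in $\F$ on $X(\F)$, then it has none in $\E$ on $X(\E)$. We may assume
$X\subseteq\{x_1>0\}$, and we use induction on $n$.

Take an elementary extension $\F^\sharp$ of $\F$ and $y^0\in X(\F^\sharp)$ with
$y^0_1>\F$. Suppose that $y^0$ lies on a hyperplane defined over $\F$, which forces
$n\geq2$. Then $x_1$ is unbounded on the $\F$-points of that section, and induction
applies. Otherwise apply Lemmas~\ref{lem:simplex} and~\ref{lem:mono} to
$\F\subseteq\F^\sharp$. From $\ell_1(y^0)\preceq\mu_1$ we get $\mu_1>\F$. Since
$\Pi_W(\mu)\subseteq\{x_1>0\}$, it follows that $a_1>0$.

Consider a compatibility condition $m(\mu)\in\OO_\sigma(\F^\sharp)$. If $m(\mu)>\F$, the
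element $z$ of Lemma~\ref{lem:approx} is a limit of $\F$, by elementarity. By (L) it
is a limit of $\E$. Then $\OO_\sigma(\E)=R'(i)$, so this condition is vacuous over
$\E$. Each remaining condition is witnessed by a first-order formula over $\F$,
namely
\[
m(\mu)\le N\qquad\text{or}\qquad\exists y\ \ m(\mu)|y-z|\le N|z-\sigma z|.
\]
By elementarity, some $\mu^0\in\F^n_{>0}$ satisfies these formulas and the
inequalities from $\mathcal M$.

Now work in the quotient of $\F^\sharp_{>0}$ by the convex hull of $\F_{>0}$. A finite
homogeneous system of rational linear equations and strict inequalities that is
solvable in an ordered abelian group is solvable in $\Z$. So there is
$\beta\in\Z^n$ such that $\alpha\cdot\beta$ has the sign of the class of $\mu^\alpha$,
for $\alpha=e_1$ and for the exponents of all the monomials above. Thus
$\beta_1\ge1$. Moreover, $\alpha\cdot\beta\ge0$ for the monomials in $\mathcal M$, and
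$\alpha\cdot\beta\le0$ for those in the remaining compatibility conditions.

For every $\lambda\ge1$ in $\E$, the vector $\mu'_k=\mu_k^0\lambda^{\beta_k}$ is
consequently compatible over $\E$, and $\Pi_W(\mu')\subseteq X$.
Lemma~\ref{lem:compat} gives $x\in X(\E)$ with $\ell_1(x_1)\ge a_1\mu_1^0\lambda$. Hence
$x_1$ is unbounded on $X(\E)$.
\end{proof}

\begin{remark}[Hypotheses Used]\label{rem:used}
The assumptions on polygons entered only through (T1) for intervals, (H) and (L).
\end{remark}

\section{Algorithmic Decidability}

\subsection{The Algorithm in the BSS Model}

We use Blum--Shub--Smale machines~\cite{BSS} over $\E$, with constants $0$ and $1$
only. An algebraic element is specified by a polynomial and the index of a root in
the real closure. A \emph{planar oracle} receives a polygon with algebraic
coefficients. It returns a point of $\E^2$ in the polygon if there is one, and a
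lower bound in $\E$ for $x_1$ on such points if there is one. Any valid choice of
answers is allowed.

An instance is an admissible set $X$, given by a quantifier-free formula $\psi(x,a)$
with coefficient vector $a$ over $\E$. Let $T_0$ consist of $0$, $1$ and the entries
of $a$. Obtain $T_{b+1}$ from $T_b$ by adding the results of all single field
operations on $T_b$, and the oracle's answers to all queries of length at most $b$
with entries from $T_b$. The integer $b(\psi)$ is defined in the proof below.

\begin{algorithm}[ht]
\caption{Minimization of $x_1$ over $X(\E)$}\label{alg}
\begin{algorithmic}[1]
\Function{Search}{$X$}
\State \Return $X\cap T_{b(\psi)}^{\,n}$, where $\psi$ is the formula defining $X$
\EndFunction
\If{\Call{Search}{$X$} is empty} \Return Infeasible \EndIf
\State $c\gets\min T_{b(\psi)}$
\If{\Call{Search}{$X\cap\{x_1<c\}$} is non-empty} \Return Unbounded \EndIf
\State $x^*\gets$ a point of \Call{Search}{$X$} with least first coordinate
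\If{\Call{Search}{$X\cap\{x_1<x_1^*\}$} is non-empty} \Return (Unattained, lower bound $c$) \EndIf
\State \Return (Optimal, $x^*$)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and Termination]\label{thm:alg}
There is a computable function $b(\psi)$ such that Algorithm~\ref{alg} is correct
for every LOF $\E$, every planar oracle and every admissible instance. The number
of steps is bounded by a computable function of $\psi$ alone.
\end{theorem}

\begin{proof}
The union $\F=\bigcup_bT_b$ is a subfield of $\E$ over which $X$ is defined. By
construction, all polygons over its real closure satisfy (T1) and (T2). By
Theorem~\ref{thm:transfer}, the following statement $\Theta_b$ holds for some $b$:
\begin{quote}
If $X(\E)$ is non-empty, it meets $T_b^n$. If $x_1$ is bounded below on it, $T_b$
contains a lower bound. If the minimum is attained, $T_b^n$ contains a minimizer.
\end{quote}
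Extend the language of ordered fields by constants for $a$ and by function symbols
for the answers to each shape of query. Let $\mathcal T$ consist of the axioms of
ordered fields, the correctness of the oracle and, in the convex case, the
convexity of $X$ over the real closure. By effective quantifier elimination,
$\mathcal T$ is a recursively enumerable first-order theory.

The set $T_b$ is listed by finitely many terms, so $\Theta_b$ is a sentence, and it
implies $\Theta_{b+1}$. Every model of $\mathcal T$ satisfies some $\Theta_b$. By
compactness and completeness, $\mathcal T$ proves some $\Theta_b$. Let $b(\psi)$ be the
first index found by enumerating proofs.

Each call of \textsc{Search} now decides feasibility. If the objective is bounded
below, then $c$ is a lower bound. If the minimum is attained, then $x^*$ is a
minimizer. The four outputs are therefore correct.
\end{proof}

\begin{corollary}[Computable Fields]
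Over a computable LOF, feasibility, boundedness and attainment are decidable for
convex semialgebraic programs if and only if feasibility and boundedness of $x_1$
are decidable for polygons with algebraic coefficients. In that case all three are
also decidable for cubic objectives on polyhedra.
\end{corollary}

\begin{proof}
Polygons are convex semialgebraic sets. Conversely, decision procedures for
polygons yield a computable planar oracle, since points and lower bounds can be
found by enumerating the field.
\end{proof}

\subsection{Fields That Need No Oracle}

\begin{corollary}[Rational Function Fields]\label{cor:fields}
Let $k_0$ be a computable Archimedean ordered field with an algorithm for factoring
polynomials, such as $\Q$ or a real number field. Let $k_j=k_{j-1}(t_j)$, with $t_j$
positive and infinitesimal over $k_{j-1}$. For each $r\ge0$, a Turing machine solves
all admissible instances over $k_r$, with the outputs of Algorithm~\ref{alg}.
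\end{corollary}

\begin{proof}
\textbf{Reduction to one variable.} For each $p\ge1$, the field $k_r$ satisfies the
following sentence. For every $h>0$ there are $y>0$ and $e\in\{0,\dots,p-1\}^r$ with
\begin{equation}\label{eq:disc}
1\le h/(y^pt^e)\le2,\qquad\max(h,1/h)^{-2rp}\le t^e\le1.
\end{equation}
To see this, write $h\asymp t^d$ and reduce $d$ modulo $p$. If $d\ne0$ and $j$ is the
last index with $d_j\ne0$, then $\max(h,1/h)\ge t_j^{-1/2}$ and $t^e\ge t_j^{rp}$.

Suppose that $\E$ satisfies these sentences, that $t_j\in\F$, and that intervals
satisfy (T1). We verify (H), in additive notation, for every convex subgroup
$\Delta$ containing the field element $2$. Let $h\in\Gamma'\cap I\cap(g+\Delta)$. If
$|h-g|\le\delta$ for some $\delta\in\Gamma\cap\Delta$, use the interval
$I\cap[g-\delta,g+\delta]$.

Otherwise assume, by symmetry, that $h-g>\Gamma\cap\Delta$. Choose $p$ with
$pg\in\Gamma$, and apply \eqref{eq:disc} to $p(h-g)$. It shows that $h-y$ lies in an
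interval with endpoints in $\Q\Gamma\cap(g+\Delta)$. So $g+\Delta$ contains some
$g_0\in\Gamma$. The left endpoint of $I$ is below $g$ or belongs to
$\Q\Gamma\cap(g+\Delta)$. For large $\delta\in\Gamma\cap\Delta$, the element $g_0+\delta$
thus lies between that endpoint and $h$. This proves (H).

Add the $t_j$ to $T_0$ and the sentences \eqref{eq:disc} to $\mathcal T$. By
Remark~\ref{rem:used}, the proof of Theorem~\ref{thm:alg} now works with two simpler
oracles. The first returns an element of the field in a given interval with
algebraic endpoints, if there is one. The second returns, for an algebraic $z$ that
is not a limit, a radius within which the field has no element.

\textbf{Computing these oracles.} Membership of an algebraic element in $k_r$ is
decided by factorization. For $r=0$, density settles the rest. For $r\ge1$, put
$k=k_{r-1}$ and $t=t_r$, and compute Puiseux expansions in $t$. An element $z$ is a
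limit exactly when $z\in k((t))$. By Krasner's lemma, this can be read off once $z$
is separated from its conjugates. If it fails, the first term that is not of the
form $ct^j$ with $c\in k$ and $j\in\Z$ gives a radius.

For an open interval $(\alpha,\beta)$, let the expansions first differ at $t^q$, with
coefficients $a<b$. If their common part is not in $k[t,t^{-1}]$, the interval
misses $k_r$. Otherwise subtract it. A point of the interval then has the form
$ct^q+O(t^{q'})$, where $q'=\lfloor q\rfloor+1$ and $c\in k\cap[a,b]$, with $c=0$ if
$q\notin\Z$. Any such $c$ in $(a,b)$ gives a point, and its existence is decided by
induction on $r$. If $c=a$ is allowed, it gives a point exactly when $\alpha-at^q$ is
negative or has order at least $q'$. The case $c=b$ is symmetric. A point that exists
is found by enumeration.
\end{proof}

\section{Results and Discussion}

Neither the number of variables nor the degree in Theorem~\ref{thm:transfer} can be
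improved.

\begin{example}[One Variable Is Not Enough]
Let $u,v,t$ be positive, and infinitesimal over $\Q$, $\Q(u)$ and $\Q(u,v)$
respectively. Put
\[
\F=\Q\bigl(t^q:q\in\Z[1/3]\bigr),\qquad\E=\F\bigl(u\sqrt t,\ \sqrt2+v\bigr).
\]
The triangle $|x_2-\sqrt2|\le x_1/\sqrt t\le1$ contains $(u\sqrt t,\sqrt2+v)$. It has
no point in $\F^2$. Indeed, $x_1$ would have order greater than $1/2$ in $t$, so $x_2$
would have the irrational standard part $\sqrt2$.

Nevertheless, all intervals satisfy (T1). The extension is purely transcendental, so
only open intervals $I$ need checking. Expand $e\in\E\cap I$ in powers of $t$, and put
$k=\Q(u^2,\sqrt2+v)$. The coefficient of $t^q$ lies in $k$ if $q\in\Z[1/3]$, and in
$uk$ otherwise. The endpoints of $I$ have real algebraic coefficients. If all
coefficients of $e$ are rational, a truncation of $e$ lies in $\F\cap I$.

Otherwise let $ct^q$ be the first term with $c\notin\Q$, and let $e_0\in\F$ be the sum
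of the preceding terms. If $q\in\Z[1/3]$, then $c$ is transcendental, and
$e_0+c't^q\in I$ for a suitable rational $c'$. If $q\notin\Z[1/3]$, the leading
monomial of $c$ is odd in $u$, so $c$ is infinite or infinitesimal. Then
$e_0+\operatorname{sign}(c)\,t^{q'}\in I$ for $q'\in\Z[1/3]$ slightly below or slightly
above $q$, respectively.
\end{example}

\begin{example}[Degree Four]
Let $\F=\Q$ and $\E=\Q(\xi,\sqrt{3-\xi^2})\subseteq\mathbb R$, where $0<\xi<1$ is
transcendental. Then $\Q$ is dense in $\mathbb R$ and algebraically closed in $\E$. By
(F2), all polygons satisfy (T1) and (T2). But the inequality
$(x_1^2+x_2^2-3)^2\le0$ has a solution in $\E^2$ and none in $\Q^2$.
\end{example}

Decidability also ends at degree three. Any polynomial equation can be rewritten as
a system of quadratic equations. It is solvable exactly when the sum of their
squares attains the minimum $0$. Denef~\cite{Denef} proved that solvability in $k(t)$
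of equations with coefficients in $\Z[t]$ is undecidable for every formally real
field $k$. Hence Corollary~\ref{cor:fields} fails for quartic objectives whenever
$r\ge1$. For $\Q$ itself, the same conclusion follows from the negative solution of
Hilbert's tenth problem over $\Q$ announced in the preprint~\cite{OpenAI}. No other
statement of this paper depends on that preprint.

There are two limitations. Unlike the quadratic case~\cite{Plutenko}, field
operations alone do not suffice: minimizing $x^3-3px$ on $x\ge0$, for $p>0$, already
extracts $\sqrt p$ when it lies in the field. Also, $b(\psi)$ is obtained by proof
search, so the argument gives no useful complexity estimate.

\section{Conclusions}

Over arbitrary linearly ordered fields, attainment is guaranteed only up to degree
two, but exact solvability reaches further. Semialgebraic programs that are convex
over the real closure, and cubic programs over polyhedra, obey a transfer principle
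and admit a uniform algorithm relative to two-variable linear programs with
algebraic coefficients. Whether this reduction can be carried out in singly
exponential time is left open.

\begin{thebibliography}{99}\small
\bibitem{AZ} Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. Adv. Math. 397 (2022)
\bibitem{ADH} Aschenbrenner, M., van den Dries, L., van der Hoeven, J.: Asymptotic Differential Algebra and Model Theory of Transseries. Princeton University Press (2017)
\bibitem{AK} Ax, J., Kochen, S.: Diophantine problems over local fields I. Amer. J. Math. 87, 605--630 (1965)
\bibitem{BDH} Bienstock, D., Del Pia, A., Hildebrand, R.: Complexity, exactness, and rationality in polynomial optimization. arXiv:2011.08347
\bibitem{BSS} Blum, L., Shub, M., Smale, S.: On a theory of computation and complexity over the real numbers. Bull. Amer. Math. Soc. 21, 1--46 (1989)
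\bibitem{Denef} Denef, J.: The Diophantine problem for polynomial rings and fields of rational functions. Trans. Amer. Math. Soc. 242, 391--399 (1978)
\bibitem{Dubois} Dubois, D.W.: Note on Artin's solution of Hilbert's 17th problem. Bull. Amer. Math. Soc. 73, 540--541 (1967)
\bibitem{Eaves} Eaves, B.C.: On quadratic programming. Management Sci. 17, 698--711 (1971)
\bibitem{EP} Engler, A.J., Prestel, A.: Valued Fields. Springer (2005)
\bibitem{FW} Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. 3, 95--110 (1956)
\bibitem{KP} Khachiyan, L., Porkolab, L.: Integer optimization on convex semialgebraic sets. Discrete Comput. Geom. 23, 207--224 (2000)
\bibitem{OpenAI} OpenAI: Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math (2026)
\bibitem{Plutenko} Plutenko, D.O.: Quadratic programming over linearly ordered fields: decidability and attainment of optimal solutions. arXiv:2601.17969 (2026)
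\bibitem{Polya} P\'olya, G.: On the mean-value theorem corresponding to a given linear homogeneous differential equation. Trans. Amer. Math. Soc. 24, 312--324 (1922)
\bibitem{SZ} Safey El Din, M., Zhi, L.: Computing rational points in convex semialgebraic sets and sum of squares decompositions. SIAM J. Optim. 20, 2876--2889 (2010)
\bibitem{Scanlon} Scanlon, T.: A model complete theory of valued $D$-fields. J. Symbolic Logic 65, 1758--1784 (2000)
\bibitem{Tarski} Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)
\bibitem{Weispfenning} Weispfenning, V.: Existential equivalence of ordered abelian groups with parameters. Arch. Math. Logic 29, 237--248 (1990)
\end{thebibliography}
\end{document}
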